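# Extremum Seeking for Convex Optimization Problems without Communication Links or a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study convex programs whose costs and constraints are spread over a group of single-integrator agents. Each agent measures only the values of its own cost and constraints. The agents are identical and memoryless, have no communication links, and run on private clocks of unknown phase and rate. We assume that the measurements are sufficiently smooth and noise-free, that the sensing graph is almost everywhere strongly connected with all loops, and that the clock rates are bounded, Lipschitz, and stay apart from zero and from each other. We prove that a periodic feedback common to all agents can then reproduce any smooth centralized algorithm, to any accuracy on bounded time intervals. Under the same assumptions, one family of feedbacks, independent of the problem and of the number of agents, semi-globally practically stabilizes the solution set whenever it is non-empty and compact. For analytic data and graphs with all loops, we determine the exact graph condition. The results are existence theorems, and the feedbacks use very high frequencies.

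## 1. INTRODUCTION

An extremum seeking feedback optimizes a function of which only values can be measured. Dürr et al. [2013b] combined it with saddle point algorithms to solve strictly convex and linear programs. In their distributed example, each agent measures every term of the Lagrangian that its position affects, neighbors share their multipliers, and every loop is assigned its own frequency.

Suppose instead that a group of identical robots carries nothing but range sensors and free-running oscillators. A robot may affect a constraint that only another robot can measure. It has no radio and no identifier, and it knows neither its position nor the size of the group. Can the group still reach the joint optimum?

In general terms, there are $N$ agents with positions $x_k\in\mathbb R^d$, and the problem is

$$\min_{x\in\mathbb R^{Nd}} f(x)=\sum_{k=1}^N f_k(x)\quad\text{s.t. } g_{ki}(x)\le 0,\quad k=1,\dots,N,\ i=1,\dots,q-1, \tag{1}$$

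with $f$ and all $g_{ki}$ convex. Agent $k$ measures $h_k=(f_k,g_{k1},\dots,g_{k,q-1})$, where unused constraints are set to $-1$. It is a single integrator in the time $\tau_k(t)$ of its own clock:

$$\dot x_k=\rho_k(t)\,u\big(\tau_k(t),h_k(x)\big),\qquad \rho_k=\dot\tau_k. \tag{2}$$

A *feedback* is a smooth map $u:\mathbb R\times\mathbb R^q\to\mathbb R^d$ that is periodic in its first argument. All agents use the same feedback.

Extremum seeking schemes for sums of coupled costs usually exchange messages (see Menon and Baras [2014], Michalowsky et al. [2017], Mimmo et al. [2021]). Schemes without messages reach Nash or Stackelberg equilibria (see Frihauf et al. [2012], Ratto et al. [2026]), or let every agent measure the total cost (see Walrand [2020]). Marden et al. [2014] maximize welfare without messages, for finite action sets and agents with memory, randomization and common rounds.

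The result closest to ours is Lemma 3 of Michalowsky et al. [2018]. It writes any analytic vector field as a series of Lie brackets of fields that are locally computable on a strongly connected graph. There the field is known, the agents read their neighbors' states, and their inputs are individually designed functions of a common time. Signalling through the plant is an old idea in decentralized control and robotics (see Anderson and Moore [1981], Suzuki and Yamashita [1999]). Czyzowicz et al. [2018] used unequal clocks to break symmetry in rendezvous.

We show that (2) can reproduce every smooth algorithm that uses the values and finitely many derivatives of all the $h_k$. Apart from regularity, we need a strongly connected sensing graph with all loops and clock rates that stay apart. Distinct frequencies are normally imposed to remove the interaction between extremum seeking loops. We show that a higher-order interaction survives, does not depend on the phases, and suffices for centralized coordination. This yields practical stability for (1) whenever the solution set is non-empty and compact, without strict convexity or a constraint qualification. The result extends to unicycles, which Dürr et al. [2013b] name as a further goal.

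Section 2 gives the assumptions and an averaging lemma. Section 3 contains the main results and their converses. Section 4 treats an example, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 Notation

Smooth means $C^\infty$ and periodic means $2\pi$-periodic. The Euclidean distance from $x$ to a set $\mathcal S$ is $|x|_{\mathcal S}$. The unit vectors of $\mathbb R^d$ are $e_j$, and $\nabla_l$ is the gradient with respect to $x_l$. The jet $J^sh(x)$ lists the values and all partial derivatives up to order $s$ of $h_1,\dots,h_N$ at $x$. The space $C^s$ carries the topology of locally uniform convergence of $J^s$.

A statement holds for parameters that are *large in this order* if it holds whenever each parameter exceeds a threshold, which may depend on the preceding parameters.

### 2.2 Extremum Seeking with Private Clocks

The *sensing graph* at $x$ has an edge $l\to k$ if $\partial h_k(x)/\partial x_l\neq0$. We fix an integer $r\ge1$ and use the following assumptions.

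- **A1** $h_k\in C^{r+2}(\mathbb R^{Nd},\mathbb R^q)$ for $k=1,\dots,N$.
- **A2** For almost every $x$, the sensing graph is strongly connected and contains all loops $k\to k$.
- **A3** $\tau_k\in C^2$, and there is a constant $C_0$ such that, for all $t$ and all $k\neq l$,
$$1/C_0\le\rho_k\le C_0,\qquad |\dot\rho_k|\le C_0,\qquad |\rho_k-\rho_l|\ge 1/C_0 .$$

The phases are arbitrary, and the rates may drift or be in resonance. In the analysis we number the agents so that $\rho_1<\dots<\rho_N$. The agents do not know this numbering.

Our construction passes through control laws that use information which the agents do not have. To describe them, fix an integer $C\ge2$. A *system bounded by $C$* consists of $N\le C$ agents, clocks satisfying A3 with $C_0=C$, maps $h_k$ satisfying A1, and a closed ball $\mathcal K\subset\mathbb R^{Nd}$ on which all entries of $J^{r+2}h$ are bounded by $C$.

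A *quantity* $b$ of order $s\le r+1$ is a family of smooth real functions $b_k(\rho,J^sh)$, one for each $N\le C$ and $k\le N$. Here $\rho$ ranges over the compact set of ordered rate vectors allowed by A3 with $C_0=C$. Limits of quantities are taken uniformly over these $\rho$ and over jets with entries bounded by $C$.

A *field* is a $d$-vector of quantities. A *law* is a finite sum $W=\sum_i v_i(\tau)Y^i$ with fields $Y^i$ and smooth periodic functions $v_i$. It defines the system

$$\dot x_k=\rho_k\,W_k\big(\tau_k,\rho,J^{r+1}h(x)\big). \tag{3}$$

The right-hand side is Lipschitz in $(\tau,\rho,x)$ for $x\in\mathcal K$, uniformly over all systems bounded by $C$.

**Definition 1.** A law $W'$ **$\eta$-tracks** a law $W$ if the following holds for every system bounded by $C$. Let $\bar x$ solve (3) for $W$ on a compact interval of length at most $C$, with its closed $\eta$-neighborhood in $\mathcal K$. Then the solution for $W'$ with the same initial value exists on this interval and stays within $\eta$ of $\bar x$.

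Tracking is transitive, with the errors added. For fields $X,Y$, a quantity $a$ of order at most $r$, and an integer $\kappa\ge11C^2$, define the quantities

$$(Ya)_k=Y_k^\top\nabla_ka_k,\qquad \Theta_k=\sum_{l=1}^N\frac{\rho_l^2}{\kappa^2\rho_k^2-\rho_l^2}\,\big(X_l^\top\nabla_la_k\big)^2. \tag{4}$$

**Lemma 1.** Let $W$ be a law, $v$ a smooth periodic function and $\eta>0$. For all sufficiently large integers $n$, with $\omega=n^{23}$, the following hold.

(i) The law $W+n^3v\cos(\kappa\omega\tau+n^{17}a)\,Y$ $\eta$-tracks $W-\frac{v^2}{2\kappa}(Ya)Y$.

(ii) The law
$$W+n^7\cos(\omega\tau)X+n^5v\cos(\kappa\omega\tau+n^{15}a)\,Y+\frac{n^2v^2}{2\kappa}(Ya)Y \tag{5}$$
$\eta$-tracks $W-\frac{v^2}{4\kappa}\,\Theta\,(Ya)Y$.

Part (i) is a uniform version of the Lie bracket approximation of Dürr et al. [2013a], for the feedback of Scheinker and Krstić [2014]. Part (ii) is the new ingredient. Both are proved in Appendix A.

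### 2.3 Centralized Algorithms

An *algorithm of order $r$* assigns to every $N$ a smooth map $F=(F_1,\dots,F_N)$ from $r$-jets to $\mathbb R^{Nd}$. Since there is no common time, we run it on the slowest clock:

$$\dot{\bar x}=\rho_1(t)\,F\big(J^rh(\bar x)\big). \tag{6}$$

Gradient flows of smooth penalty functions have order one, and regularized Newton flows have order two. The saddle point algorithms (11) and (13) of Dürr et al. [2013b] also have order one, once agent $k$ appends the variables $\log\lambda_{ki}$ to its state and to its measurement.

## 3. MAIN RESULTS

### 3.1 Main Idea

We first explain Lemma 1(ii) informally. The drift produced by an extremum seeking loop is inversely proportional to the speed of its phase. In (5), the phase of agent $k$ has a speed proportional to $\kappa\rho_k+n^{-8}\dot a_k$. When agent $l$ oscillates along $X_l$, it modulates this speed with a depth proportional to $X_l^\top\nabla_la_k$.

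The reciprocal is a convex function, so the modulation does not average out. It leaves the term $\Theta_k$, and the last summand of (5) cancels the much larger ordinary drift.

The term $\Theta_k$ contains no relative phase, so the clocks need not be synchronized. It depends on $X_l$, so agent $l$ can encode a number in the power of its oscillation. It also depends on $\rho_l/\rho_k$, in a way that varies with $\kappa$, so agent $k$ can tell the senders apart. Two difficulties remain: the decoding must be done without memory, and the gains $\nabla_la_k$ are unknown and may vanish.

### 3.2 Realization of Centralized Algorithms

**Theorem 1.** For every algorithm $F$ of order $r$ there are feedbacks $u_{m,\nu}$, indexed by integers $m,\nu\ge2$ and depending only on $F$, with the following property. Let $N\ge1$, let $\mathcal H\subset C^{r+2}(\mathbb R^{Nd},\mathbb R^{Nq})$ be a compact set of maps satisfying A2, and let $C_0,R,T,\eta>0$. Let $m,\nu$ be large in this order.

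Then, for all $h\in\mathcal H$, all clocks satisfying A3, all $t_0$, and every solution of (6) with $|\bar x|\le R$ on $[t_0,t_0+T]$, the solution of (2) with $u=u_{m,\nu}$ and $x(t_0)=\bar x(t_0)$ satisfies

$$|x(t)-\bar x(t)|\le\eta,\qquad t\in[t_0,t_0+T].$$

We prepare the proof with two lemmas, in which $C$ is fixed. Put

$$A_{kl}=\sum_{\beta\in\{0,1\}^q}\big|\nabla_k(\beta^\top h_k)\big|^2\,\big|\nabla_l(\beta^\top h_k)\big|^2 .$$

Then $A_{kl}>0$ exactly when the sensing graph contains both $k\to k$ and $l\to k$. Indeed, if it does, then either one component of $h_k$ or the sum of two components has both gradients nonzero.

**Lemma 2.** There is a set $\mathcal B$ of quantities with the following properties.

(a) Every law whose fields have entries in $\mathcal B$ is, for each $\eta>0$, $\eta$-tracked by a feedback.

(b) $\mathcal B$ contains the components of $(h_k)_k$. It is closed under limits and under smooth functions of finitely many elements.

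(c) If $a\in\mathcal B$ has order at most $r$, then the components of $(\nabla_ka_k)_k$ lie in $\mathcal B$.

(d) If $b\in\mathcal B$ and $w$ is smooth, then $\big(\sum_l w(\rho_l/\rho_k)A_{kl}b_l\big)_k\in\mathcal B$.

The proof uses a saturation argument in the spirit of Jurdjevic and Kupka [1981], and polynomial approximation as in ensemble control (see Li and Khaneja [2009]). Identities of the type (8) are familiar from Lie algebras of vector fields (see Grabowski [1978]).

*Proof.* We proceed in three steps.

First, we define $\mathcal B$. Call a set of fields *realizable* if every law formed from it is tracked by feedbacks to any accuracy. The fields $(\phi(h_k))_k$ with $\phi:\mathbb R^q\to\mathbb R^d$ smooth form a realizable set, because their laws are feedbacks. Laws are finite sums, so Zorn's lemma gives a maximal realizable set $\mathcal R$ containing these fields.

By maximality and transitivity, a field $Z$ lies in $\mathcal R$ if, for every $v$ and every law $W$ formed from $\mathcal R$, the law $W+vZ$ is tracked to any accuracy by laws formed from $\mathcal R$. Hence $\mathcal R$ is a linear space. It is closed under limits by Gronwall's inequality, which needs only the Lipschitz constant of the limit. Define

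$$\mathcal M=\{Y:\ \phi(h)Y\in\mathcal R\text{ for all smooth }\phi:\mathbb R^q\to\mathbb R\},\qquad \mathcal B=\{b:\ b\mathcal M\subseteq\mathcal M\},$$

where $\phi(h)=(\phi(h_k))_k$ and products are taken agent by agent. Then $\mathcal M$ is a closed subspace of $\mathcal R$ that contains the constant fields, and $\mathcal B$ is a closed algebra that contains every $\phi(h)$. The Weierstrass theorem gives (b). Fields with entries in $\mathcal B$ lie in $\mathcal M$, which gives (a).

Second, let $a\in\mathcal B$ have order at most $r$ and let $X,Y\in\mathcal M$. The fields $\cos(sa)Y$ and $\sin(sa)Y$ lie in $\mathcal M$ for all real $s$. Thus the term added to $W$ in Lemma 1(i) is a law formed from $\mathcal R$. Replacing $a$ by $-a$ reverses the sign of the limit term, and every smooth periodic function is a difference of two squares of such functions. Two applications of Lemma 1(i) therefore give $(Ya)Y\in\mathcal R$. Now all terms added to $W$ in (5) are formed from $\mathcal R$, and the same argument gives $\Theta(Ya)Y\in\mathcal R$.

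Put $Y*Z=(Ya)Z+(Za)Y$ and let $\theta\in\{1,\Theta\}$. Polarization in $Y$ gives $\theta\,(Y*Z)\in\mathcal R$ for $Y,Z\in\mathcal M$. Since $\phi(h)(Y*Z)=(\phi(h)Y)*Z$, we obtain

$$\theta\,(Y*Z)\in\mathcal M\qquad\text{for all }Y,Z\in\mathcal M. \tag{7}$$

In particular $(Ya)Y\in\mathcal M$. Expanding both sides shows that

$$2(Ya)^2Z=3\big((Ya)Y\big)*Z-Y*(Y*Z). \tag{8}$$

From (7) and (8) we conclude that

$$(Ya)^2\in\mathcal B,\qquad \Theta\,(Ya)^2\in\mathcal B. \tag{9}$$

Third, we deduce (c) and (d). Polarizing the first relation in (9) gives $(Ya)(Y'a)\in\mathcal B$ for $Y,Y'\in\mathcal M$. The choice $Y'=(Ya)Y$ gives $(Ya)^3\in\mathcal B$. The cube root is a uniform limit of polynomials on compact intervals, so $Ya\in\mathcal B$. With $Y=e_j$ this is (c).

In the second relation in (9), take $a=\beta^\top h$, $Y=e_i$ and $X=(b\pm1)e_j$. Subtract the results for the two signs and sum over $i$, $j$ and $\beta$. This gives (d) for

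$$w_\kappa(s)=\frac{s^2}{\kappa^2-s^2}=\sum_{p\ge1}(s/\kappa)^{2p}.$$

All ratios $\rho_l/\rho_k$ lie in $I=[C^{-2},C^2]$. The closed span of the $w_\kappa$ in $C^0(I)$ contains $s^2=\lim_\kappa\kappa^2w_\kappa$, then $s^4=\lim_\kappa\kappa^4(w_\kappa-s^2/\kappa^2)$, and inductively every $s^{2p}$ with $p\ge1$. Since $I\subset(0,\infty)$, it is all of $C^0(I)$. This proves (d). □

Call a jet *good* if the edges $l\to k$ with $A_{kl}>1/C$ include all loops and form a strongly connected graph. The good jets form an open set.

**Lemma 3.** There is a field $Z$ with entries in $\mathcal B$ such that $Z_k=(\rho_1/\rho_k)F_k$ on good jets, for all $k\le N\le C$.

*Proof.* First, we remove the unknown gains. For $w(s)=s^p$ the weights $w(\rho_l/\rho_k)$ multiply along paths. Applying Lemma 2(d) $C$ times shows that

$$T_wb=\Big(\sum_l w(\rho_l/\rho_k)\,(A^C)_{kl}\,b_l\Big)_k\in\mathcal B\qquad\text{for all } b\in\mathcal B,$$

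where $A^C$ is the matrix power. By linearity and closedness this holds for every smooth $w$. On good jets $(A^C)_{kl}>C^{-C}$ for all $k,l$, because a path from $l$ to $k$ can be padded with loops.

Choose finitely many smooth functions $\phi_i,\tilde\phi_i$ such that $\sum_i\phi_i=1$ on $I$, $\tilde\phi_i=1$ on the support of $\phi_i$, and each $\tilde\phi_i$ is supported in an interval shorter than $C^{-2}$. Let $\iota$ be smooth with $\iota(s)=1/s$ for $s\ge C^{-C}$. Define

$$\Sigma_wb=\sum_i\,(T_{w\phi_i}b)\;\iota\big(T_{\tilde\phi_i}1\big)\in\mathcal B .$$

For fixed $k$ the ratios $\rho_l/\rho_k$ are at least $C^{-2}$ apart, so at most one of them lies in the support of $\tilde\phi_i$. The gains therefore cancel, and on good jets

$$(\Sigma_wb)_k=\sum_l w(\rho_l/\rho_k)\,b_l. \tag{10}$$

If $b$ has order $s\ge1$, then so has $\Sigma_wb$.

Second, we identify the agents. Call a quantity *$s$-available* if it agrees on good jets with an element of $\mathcal B$ of order at most $s$. Take $b=1$ in (10). The weight $w=1$ gives $N$. A weight equal to $1$ on $(0,1]$ and to $0$ on $[1+C^{-2},\infty)$ gives $k$. Hence every function of $(N,k)$ is $1$-available, including the indicator $\delta^l$ of $k=l$.

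Taking $b=\delta^1$ and $w(s)=s$ in (10) shows that $\rho_1/\rho_k$ is $1$-available. Applying (10) to $\delta^lb$ with $w=1$ gives a broadcast rule: if $b$ is $s$-available, then so is the quantity whose entries all equal $b_l$ (or zero, if $l>N$).

Third, we collect the derivatives. By the broadcast rule, each component of each $h_l$ is $1$-available as a quantity independent of $k$. Suppose that an entry $y$ of $J^{s-1}h$ is $s$-available, where $s\le r$. By Lemma 2(c) and openness of the set of good jets, $(e_j^\top\nabla_ky)_k$ is $(s+1)$-available. By the broadcast rule, so is $e_j^\top\nabla_ly$ for every fixed $l$.

By induction, all entries of $J^rh$ are $(r+1)$-available. Finally, $(\rho_1/\rho_k)F_k$ is a smooth function of these entries and of $N$, $k$ and $\rho_1/\rho_k$, so Lemma 2(b) applies. □

*Proof of Theorem 1.* First, we define the feedback. Take $C=\nu$ and let $Z$ be given by Lemma 3. Let $\operatorname{sat}_m$ be smooth, bounded by $2m$, and equal to the identity on $[-m,m]$. It acts on vectors componentwise. Define a small dither $S:\mathbb R\to\mathbb R^d$ and a law $W$ by

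$$S_j(\tau)=\tfrac1m\sin\big(\nu\pi^j\cos\nu\tau\big),\quad j=1,\dots,d,\qquad W=S'(\tau)+\operatorname{sat}_m(Z).$$

By Lemma 2 there is a feedback $u_{m,\nu}$ that $(1/\nu)$-tracks $W$. It depends only on $F$, $m$ and $\nu$.

Second, we compare $W$ with (6). Assume $\eta\le1$ and put $\mathcal K=\{|x|\le R+2\}$. Let $m$ be so large that $|F(J^rh)|\le m$ on $\mathcal K$, and let $L$ be a Lipschitz constant of $C_0F(J^rh(\cdot))$ on $\mathcal K$, both for all $h\in\mathcal H$.

Let $\hat x$ solve (3) for $W$ with $\hat x(t_0)=\bar x(t_0)$, and put $z_k=\hat x_k-S(\tau_k)$. Then $\dot z_k=\rho_k\operatorname{sat}_m(Z_k)$. While $\hat x\in\mathcal K$, this equals $\rho_1F_k(J^rh(\hat x))$ whenever the jet at $\hat x$ is good. Let $\lambda_\nu$ be the measure of the other, *bad*, times in $[t_0,t_0+T]$ before $\hat x$ leaves $\mathcal K$. Until it leaves, Gronwall's inequality gives

$$|\hat x(t)-\bar x(t)|\le\sqrt{Nd}\,\Big(\frac2m+3C_0m\lambda_\nu\Big)e^{LT}. \tag{11}$$

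We show below that $\lambda_\nu\to0$ uniformly as $\nu\to\infty$ with $m$ fixed. For $m,\nu$ large in this order, (11) is then at most $\eta/2$, so $|\hat x|\le R+\frac12$ on the whole interval. For large $\nu$ the system is also bounded by $\nu$, and we have $T\le\nu$ and $1/\nu\le\eta/2$. Definition 1 then gives $|x-\hat x|\le\eta/2$, as required.

Third, we estimate the bad times. Let $\gamma_h(x)$ be the maximum, over all strongly connected graphs on the $N$ agents with all loops, of the minimum of $A_{kl}(x)$ over their edges. This function is continuous in $(h,x)$, and by A2 it is positive for almost every $x$. A time is bad exactly when $\gamma_h(\hat x)\le1/\nu$.

It suffices to show that the fraction of bad times tends to zero along any sequence of windows $[t_\nu,t_\nu+1/\nu]$ on which $\hat x\in\mathcal K$, with arbitrary maps $h^\nu\in\mathcal H$ and clocks satisfying A3. Passing to a subsequence, we may assume that

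$$h^\nu\to h\in\mathcal H,\qquad z(t_\nu)\to z^*,\qquad \rho(t_\nu)\to\rho^*,\qquad \nu\tau_k(t_\nu)\to\vartheta_k \pmod{2\pi}.$$

Write $t=t_\nu+\sigma/\nu$ with $\sigma\in[0,1]$. A nontrivial integer combination of the $Nd$ angles $\nu\pi^j\cos\nu\tau_k$, with coefficients $p_{kj}$, has the form $\nu\Phi_\nu(\sigma)$. By A3, $\Phi_\nu$ converges in $C^2[0,1]$ to

$$\Phi(\sigma)=\sum_k\Big(\sum_jp_{kj}\pi^j\Big)\cos(\vartheta_k+\rho_k^*\sigma).$$

This analytic function is not constant, because $\pi$ is transcendental and the $\rho_k^*$ are positive and distinct. Integration by parts outside small neighborhoods of the finitely many zeros of $\Phi'$ gives $\int_0^1e^{\mathrm i\nu\Phi_\nu}d\sigma\to0$. By Weyl's criterion, the angles become uniformly distributed on the torus.

On the window, $z$ varies by $O(m/\nu)$. Hence the distribution of $\hat x$ over the window converges weakly to a product $\mathbb P$ of arcsine distributions centered at $z^*$. For any $\epsilon>0$ and large $\nu$, all bad times satisfy $\gamma_h(\hat x)\le\epsilon$. This is a closed condition, so the limit superior of their fraction is at most $\mathbb P\{\gamma_h\le\epsilon\}$. Since $\mathbb P$ is absolutely continuous, this bound tends to zero with $\epsilon$. □

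### 3.3 Convex Optimization Problems

By Section 2.3, Theorem 1 reproduces the saddle point algorithms of Dürr et al. [2013b] on bounded time intervals, with no link for sharing multipliers. For stability we use a penalty flow instead, since it needs neither strict convexity nor the existence of multipliers.

**Theorem 2.** There are feedbacks $u_{\mu,m,\nu}$, depending only on $d$ and $q$, with the following property. Consider any convex problem (1) with $C^3$ data that satisfies A2 and has a non-empty compact solution set $\mathcal S$. Let $C_0>0$ and $\delta>\epsilon>0$. Then there is $c>0$ such that, for $\mu,m,\nu$ large in this order, all clocks satisfying A3 and all $t_0$, every solution of (2) with $|x(t_0)|_{\mathcal S}\le\delta$ satisfies

$$|x(t)|_{\mathcal S}\le\max\big\{|x(t_0)|_{\mathcal S}-c(t-t_0),\,0\big\}+\epsilon,\qquad t\ge t_0. \tag{12}$$

Estimate (12) gives practical uniform stability, boundedness and attractivity in the sense of Dürr et al. [2013b], with $(\mu,m,\nu)$ in place of $\omega$.

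*Proof.* Fix a smooth, convex, nondecreasing function $\chi$ that vanishes exactly on $(-\infty,0]$. Put $P_\mu=f+\mu\sum_{k,i}\chi(g_{ki})$. Then $F=-\nabla P_\mu$ is an algorithm of order one, and its flow does not depend on the numbering of the agents. Let $u_{\mu,m,\nu}$ be its feedbacks from Theorem 1.

First, we study (6). Let $f^*$ be the optimal value and $\epsilon'=\epsilon/3$. The open sets $\{P_\mu>f^*\}$ increase with $\mu$ and cover the compact set $\{|x|_{\mathcal S}=\epsilon'\}$. Hence there is $\ell>0$ such that $P_\mu\ge f^*+\ell\epsilon'$ on this set for all large $\mu$.

Let $|x|_{\mathcal S}\ge\epsilon'$ and let $x^*$ be the projection of $x$ onto the convex set $\mathcal S$. Since $P_\mu(x^*)=f^*$, convexity along the segment from $x^*$ to $x$ gives

$$\nabla P_\mu(x)^\top(x-x^*)\ge P_\mu(x)-f^*\ge\ell\,|x|_{\mathcal S}.$$

With $c=\min\{\ell/(2C_0),\epsilon'\}$, the solutions of (6) therefore satisfy

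$$|\bar x(t)|_{\mathcal S}\le\max\big\{|\bar x(t_1)|_{\mathcal S}-2c(t-t_1),\,\epsilon'\big\},\qquad t\ge t_1. \tag{13}$$

Second, we iterate the approximation, as in Moreau and Aeyels [2000]. Apply Theorem 1 to the finitely many renumberings of $h$, with $T=1$, $\eta=c$ and $R=\delta+\max_{\mathcal S}|x|$. Put $D_n=|x(t_0+n)|_{\mathcal S}$. If $D_n\le\delta$, then (13) gives $D_{n+1}\le\max\{D_n-c,2\epsilon'\}\le\delta$. Hence $D_n\le\max\{D_0-cn,2\epsilon'\}$ for all $n$. For $s\in[0,1]$ we obtain

$$|x(t_0+n+s)|_{\mathcal S}\le\max\{D_n-2cs,\epsilon'\}+c\le\max\{D_0-c(n+s),2\epsilon'\}+\epsilon',$$

which implies (12). □

**Corollary 1.** Let $d=2$ and replace (2) by the unicycles

$$\dot x_k=\rho_kv_k\,[\cos\theta_k,\ \sin\theta_k]^\top,\qquad \dot\theta_k=\rho_k\Omega,$$

with unknown initial headings and

$$v_k=2\,[\cos\Omega\tau_k,\ \sin\Omega\tau_k]\;u_{\mu,m,\nu}(\tau_k,h_k(x)).$$

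Under the assumptions of Theorem 2, estimate (12) holds for $\mu,m,\nu,\Omega$ large in this order.

*Proof.* The angle $\theta_k-\Omega\tau_k$ is constant. Rotate the coordinates of agent $k$ by this angle. The system becomes (2) for the rotated problem, plus terms carrying a factor $\cos2\Omega\tau_k$ or $\sin2\Omega\tau_k$. For a fixed feedback, integration by parts and Gronwall's inequality show that these terms change bounded solutions by $O(1/\Omega)$ on intervals of length one.

The rotated problems form a compact family satisfying A2, and rotations preserve gradient flows and distances. The proof of Theorem 2 thus applies, with an error of $c/2$ allowed for each of the two approximations. □

### 3.4 Necessity of the Assumptions

For real-analytic data, the sensing graph agrees almost everywhere with the *dependence graph*, which has an edge $l\to k$ exactly when $h_k$ depends on $x_l$. The next theorem determines which dependence graphs with all loops allow the agents to solve (1).

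**Theorem 3.** Let $\mathcal G$ be a directed graph on $N$ nodes that contains all loops.

(a) Suppose that every edge of $\mathcal G$ lies on a directed cycle. Then the conclusion of Theorem 2 holds for every analytic convex problem (1) with dependence graph $\mathcal G$ and a non-empty compact solution set.

(b) Otherwise there are two strongly convex quadratic problems with dependence graph $\mathcal G$ that no feedback solves both. For any feedback, clocks and initial state, and at any time at which both trajectories exist, one of them is at distance at least $1/(2N)$ from its minimizer.

(c) Theorem 2 is false if the separation of the rates is dropped from A3.

*Proof.* (a) The graph is a disjoint union of strongly connected graphs. Both (1) and (2) split accordingly, and $\mathcal S$ is the product of the solution sets of the parts. The feedbacks do not depend on $N$, so Theorem 2 applies to all parts at once, with $\epsilon/\sqrt N$ in place of $\epsilon$. Take the smallest of the constants $c$. The map that replaces each entry $D_i\ge0$ of a vector $D$ by $\max\{D_i-s,0\}$, where $s\ge0$, yields a vector of norm at most $\max\{|D|-s,0\}$. This gives (12).

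(b) Let $l\to k$ lie on no cycle. Use no constraints, put $f_i=\sum_{j\to i}|x_j|^2$ for all $i$, and add $\pm e_1^\top x_l$ to $f_k$. The agents with a path to $l$ do not include $k$. Their measurements depend only on their own positions and not on the sign. Hence $x_l(t)$ is the same for both problems. The minimizers have $x_l=\mp e_1/(2n_l)$, where $n_l\le N$ is the number of edges leaving $l$. These points are at least $1/N$ apart.

(c) Take $N=2$, $\tau_1=\tau_2=t$, $f_1=f_2=|x|^2$ and no constraints. Then A2 holds and $\mathcal S=\{0\}$, but $x_1-x_2$ is constant under every feedback. □

The argument for (b) also applies to agents with memory, individual feedbacks and a common clock. For analytic problems with all loops, these resources therefore do not enlarge the class of graphs on which (1) can be solved.

## 4. DISTRIBUTED OPTIMIZATION EXAMPLE

We return to the robots of the introduction, in a one-way variant of the example of Dürr et al. [2013b]. Identify the plane with $\mathbb C$ and let $\xi=e^{2\pi\mathrm i/3}$. Three agents have base stations at $2\xi^k$. Agent $k$ measures its distance to its own station and to agent $k+1$, with indices taken modulo 3:

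$$f_k=|x_k-2\xi^k|^2,\qquad g_k=|x_k-x_{k+1}|^2-3 .$$

At $x_k=\xi^k$ all constraints are active. With equal multipliers $\lambda$, the gradient of the Lagrangian with respect to $x_k$ is $2(3\lambda-1)\xi^k$ at this point. It is therefore the unique solution, with $\lambda=1/3$.

Agent $k$ affects $g_{k-1}$ but does not measure it. Suppose it runs saddle point seeking on the Lagrangian $L_k=f_k+\lambda_kg_k$ formed from its own measurements. At the solution,

$$\nabla_kL_k=2\big(\lambda_k(1-\xi)-1\big)\xi^k,$$

which is nonzero for every real $\lambda_k$. The solution is thus not even an equilibrium of the associated Lie bracket system.

On the other hand, the data are polynomial and the dependence graph is a directed ring with all loops, so A2 holds. If the clocks satisfy A3, then by Theorem 2 and Corollary 1 three identical single integrators or unicycles can be steered from any bounded set into any neighborhood of the solution, and kept there.

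## 5. SUMMARY AND OUTLOOK

Identical memoryless agents without communication links can approximate every smooth centralized algorithm on bounded time intervals, under Assumptions A1–A3. For convex programs with a non-empty compact solution set, this gives semi-global practical stability with one problem-independent family of feedbacks. For analytic data and graphs with all loops, the exact condition is that every edge lies on a cycle.

The construction nests many time scales, and we give no bounds on its frequencies or amplitudes. It remains open how large these must be, how much measurement noise can be tolerated, and whether the clock rates may cross.

## Appendix A. PROOF OF LEMMA 1

All constants in $O(\cdot)$ are independent of $n$ and uniform over systems bounded by $C$. We prove (ii) and then indicate the changes for (i).

*Reduction to phase equations.* Consider a solution for the law (5) on a time window of length $n^{-15}$ on which it stays in $\mathcal K$. Since $\dot x=O(n^7)$, the variables $x,\tau,\rho$ vary by $O(n^{-8})$ on the window. So do $W_k$, $X_k$, $Y_k$, $v(\tau_k)$, $\nabla_la_k$ and $\Theta_k$. We freeze these coefficients and $\rho$ at their initial values, which changes $\dot x$ by $O(1/n)$.

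In the time $\sigma=\omega t$ the window has length $n^8$. We write $\langle\cdot\rangle$ for the mean over the window and a prime for $d/d\sigma$. The phases $\alpha_k=\omega\tau_k$ and $\psi_k=\kappa\omega\tau_k+n^{15}a_k$ are not frozen. By the chain rule they satisfy

$$\begin{aligned}\alpha_k'&=\rho_k+O(n^{-8}),\\ \psi_k'&=\kappa\rho_k+n^{-1}M_k(\alpha)+n^{-3}\sum_l\rho_l\zeta_{kl}\cos\psi_l+O(n^{-6}),\end{aligned} \tag{A.1}$$

where

$$M_k(\alpha)=\sum_l\rho_l\,(X_l^\top\nabla_la_k)\cos\alpha_l,\qquad \zeta_{kl}=v(\tau_l)\,Y_l^\top\nabla_la_k .$$

If $p\in\mathbb Z^N$ and $1\le\sum_l|p_l|\le2$, then $|p^\top\rho|\ge1/C$ by A3. Taking the mean of $(e^{\mathrm ip^\top\alpha})'$ gives, for these $p$,

$$\langle e^{\mathrm ip^\top\alpha}\rangle=O(n^{-8}). \tag{A.2}$$

*An averaging identity.* Let a real phase $\varphi$ satisfy $\varphi'=\Lambda+n^{-1}M(\alpha)+E(\sigma)$ with a constant $|\Lambda|\ge11C$. Let $M$ and $Q$ be trigonometric polynomials in $\alpha$ with bounded coefficients and total degrees at most 1 and 5.

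The operator $\mathcal D=\Lambda-\mathrm i\sum_l\rho_l\,\partial/\partial\alpha_l$ multiplies $e^{\mathrm ip^\top\alpha}$ by $\Lambda+p^\top\rho$. It therefore has a bounded inverse on trigonometric polynomials of degree at most 10. Define

$$H_0=\mathcal D^{-1}Q,\qquad H_j=\mathcal D^{-1}(MH_{j-1}),\qquad H=\sum_{j=0}^5(-n)^{-j}H_j .$$

The sum telescopes to $(\mathcal D+n^{-1}M)H=Q+O(n^{-6})$. Consequently

$$(-\mathrm iHe^{\mathrm i\varphi})'=(Q+EH)e^{\mathrm i\varphi}+O(n^{-6}).$$

The left-hand side has mean $O(n^{-8})$, so

$$\langle Qe^{\mathrm i\varphi}\rangle=-\langle EHe^{\mathrm i\varphi}\rangle+O(n^{-6}). \tag{A.3}$$

*The mean of $\cos\psi_k$.* Apply (A.3) with $\varphi=\psi_k$, $\Lambda=\kappa\rho_k$, $M=M_k$ and $Q=1$. The resulting $H$ has degree at most 5, and (A.1) gives

$$\langle e^{\mathrm i\psi_k}\rangle=-\frac1{2n^3}\sum_l\rho_l\zeta_{kl}\Big(\langle He^{\mathrm i(\psi_k+\psi_l)}\rangle+\langle He^{\mathrm i(\psi_k-\psi_l)}\rangle\Big)+O(n^{-6}).$$

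Except for $\psi_k-\psi_k$, every phase $\psi_k\pm\psi_l$ satisfies the hypothesis of (A.3), with $|\Lambda|=\kappa|\rho_k\pm\rho_l|\ge11C$ and $E=O(n^{-3})$. Using (A.3) with this $H$ in the role of $Q$, the corresponding means are $O(n^{-3})$. Thus

$$\langle e^{\mathrm i\psi_k}\rangle=-\frac{\rho_k\zeta_{kk}}{2n^3}\langle H\rangle+O(n^{-6}). \tag{A.4}$$

We have $H_0=1/(\kappa\rho_k)$ and

$$H_1=\frac1{2\kappa\rho_k}\sum_l\rho_l(X_l^\top\nabla_la_k)\Big(\frac{e^{\mathrm i\alpha_l}}{\kappa\rho_k+\rho_l}+\frac{e^{-\mathrm i\alpha_l}}{\kappa\rho_k-\rho_l}\Big).$$

The constant Fourier coefficient of $M_kH_1$ is $\Theta_k/2$, so that of $H_2$ is $\Theta_k/(2\kappa\rho_k)$. By (A.2), the nonconstant terms of $H_1$ and $H_2$ have mean $O(n^{-8})$. The terms of $H$ with $j\ge3$ are $O(n^{-3})$, whether or not they are resonant. Taking real parts in (A.4) yields

$$\langle\cos\psi_k\rangle=-\frac{v(\tau_k)\,(Ya)_k}{2\kappa n^3}\Big(1+\frac{\Theta_k}{2n^2}\Big)+O(n^{-6}). \tag{A.5}$$

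*Conclusion.* Insert (A.2) and (A.5) into the mean of (5). The terms of order $n^2$ cancel, and

$$\langle\dot x_k\rangle=\rho_kV_k+O(1/n),\qquad V=W-\frac{v^2}{4\kappa}\Theta(Ya)Y .$$

Now sum over consecutive windows. An incomplete last window contributes $O(n^{-8})$. As long as $x$ stays in $\mathcal K$ and $t-t_0\le C$, we obtain

$$x_k(t)=x_k(t_0)+\int_{t_0}^t\rho_kV_k\big(\tau_k,\rho,J^{r+1}h(x)\big)\,ds+O(1/n).$$

Gronwall's inequality gives $|x-\bar x|=O(1/n)$, where $\bar x$ is the solution for $V$ in Definition 1. For large $n$ this is less than $\eta$. Hence $x$ cannot reach the boundary of $\mathcal K$, and (ii) follows.

For (i), put $\psi_k=\kappa\omega\tau_k+n^{17}a_k$. Then (A.1) holds with $M_k=0$, so (A.5) holds with $\Theta_k=0$. Multiplying by $n^3v(\tau_k)Y_k$ gives the stated limit with an error $O(1/n)$, and the last step is unchanged. □

## REFERENCES

B. D. O. Anderson and J. B. Moore. Time-varying feedback laws for decentralized control. *IEEE Transactions on Automatic Control*, 26(5):1133–1139, 1981.

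J. Czyzowicz, R. Killick, and E. Kranakis. Linear rendezvous with asymmetric clocks. In *Proceedings of OPODIS*, 2018.

H. B. Dürr, M. S. Stanković, C. Ebenbauer, and K. H. Johansson. Lie bracket approximation of extremum seeking systems. *Automatica*, 49(6):1538–1552, 2013a.

H. B. Dürr, C. Zeng, and C. Ebenbauer. Saddle point seeking for convex optimization problems. In *Proceedings of the 9th IFAC Symposium on Nonlinear Control Systems*, 2013b.

P. Frihauf, M. Krstić, and T. Başar. Nash equilibrium seeking in noncooperative games. *IEEE Transactions on Automatic Control*, 57(5):1192–1207, 2012.

J. Grabowski. Isomorphisms and ideals of the Lie algebras of vector fields. *Inventiones Mathematicae*, 50:13–33, 1978.

V. Jurdjevic and I. Kupka. Control systems subordinated to a group action: accessibility. *Journal of Differential Equations*, 39:186–211, 1981.

J.-S. Li and N. Khaneja. Ensemble control of Bloch equations. *IEEE Transactions on Automatic Control*, 54(3):528–536, 2009.

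J. R. Marden, H. P. Young, and L. Y. Pao. Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization*, 52(5):2753–2770, 2014.

A. Menon and J. S. Baras. Collaborative extremum seeking for welfare optimization. In *Proceedings of the 53rd IEEE Conference on Decision and Control*, 2014.

S. Michalowsky, B. Gharesifard, and C. Ebenbauer. Distributed extremum seeking over directed graphs. In *Proceedings of the 56th IEEE Conference on Decision and Control*, 2017.

S. Michalowsky, B. Gharesifard, and C. Ebenbauer. On the Lie bracket approximation approach to distributed optimization: Extensions and limitations. arXiv:1802.10519, 2018.

N. Mimmo, G. Carnevale, A. Testa, and G. Notarstefano. Extremum seeking tracking for derivative-free distributed optimization. arXiv:2110.04234, 2021.

L. Moreau and D. Aeyels. Practical stability and stabilization. *IEEE Transactions on Automatic Control*, 45(8):1554–1558, 2000.

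B. Ratto, A. Williams, M. Krstić, T. Başar, and A. Scheinker. Nested extremum seeking converges to Stackelberg equilibrium. arXiv:2603.24756, 2026.

A. Scheinker and M. Krstić. Extremum seeking with bounded update rates. *Systems & Control Letters*, 63:25–31, 2014.

I. Suzuki and M. Yamashita. Distributed anonymous mobile robots: Formation of geometric patterns. *SIAM Journal on Computing*, 28(4):1347–1363, 1999.

J. Walrand. Convergence of a distributed Kiefer-Wolfowitz algorithm. arXiv:2008.12856, 2020.
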